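# The Bingham Mechanism on SO(3) Is a Post-Processed Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric differential privacy protects a rotation by making it hard to tell apart from nearby rotations. Hildebrandt, Schömer and Hildebrandt proposed Bingham noise for this purpose and proved a guarantee that is linear in its concentration $\epsilon$. In this work, we allow any concentration matrix whose extreme eigenvalues differ by $\Delta>0$ (in their setting, $\Delta=\epsilon$) and determine two thresholds exactly. First, the worst-case privacy loss between rotations at angle $\theta$ is $\Delta\sin(\theta/2)$. Second, the mechanism is a post-processing of Gaussian noise of variance $\sigma^2$ on the unit quaternion if and only if $\sigma^2\le 1/(2\Delta)$. It therefore fulfills Gaussian differential privacy with parameter $\sqrt{8\Delta}\sin(\theta/4)$, which grows only with the square root of the concentration. For isotropic noise, this parameter is asymptotically sharp at every angle as the concentration grows. The pairwise guarantees extend to matrix Fisher noise on SO($n$), with constants independent of $n$. Finally, under Gaussian privacy for the geodesic metric on SO(3) and in the small-noise limit, isotropic Bingham noise attains the optimal mean squared chordal error, while Laplace noise is worse by a factor of at least $\pi/2$.

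**Keywords:** metric differential privacy; Gaussian differential privacy; Bingham distribution; post-processing; 3D rotations

## 1. Introduction

Orientation measurements, such as the joint angles recorded by a motion sensor, can reveal a great deal about the person who produced them. Metric differential privacy [2] suits such data because it ties the required indistinguishability of two inputs to their distance. Weggenmann and Kerschbaum [3] developed it for directions. Hildebrandt, Schömer and Hildebrandt [1] carried it over to the rotation group SO(3), and their main theorem states that Bingham noise of concentration $\epsilon$ fulfills $\sqrt2\epsilon\Phi$-privacy for a chordal metric $\Phi$. They suspect that stronger guarantees hold, but on the basis of the proved bounds they recommend a Laplace mechanism.

Bingham noise displaces a rotation by an angle of order $\epsilon^{-1/2}$. At that distance, a guarantee linear in $\epsilon$ permits a privacy loss of order $\sqrt\epsilon$. For accurate measurements, it thus says very little even about rotations that lie within the noise. A better constant cannot repair this.

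Guarantees of Gaussian type [4] have no such defect, and they have recently been studied on curved spaces. Biswas et al. [5] give Rényi guarantees for von Mises–Fisher noise, and Chang et al. [6] do so for heat diffusion. Jiang et al. [7] calibrate the Riemannian Gaussian distribution numerically, and Jiang, Chang and Hu [8] give an analytic calibration on positively curved homogeneous manifolds. The Bingham distribution itself appears in private principal component analysis [9], where Yun and Dudeja [10] analyze its privacy in a high-dimensional limit. These results concern other noise distributions or limiting regimes, and they compare two inputs at a time.

In this work, we show that an observer who sees only the quaternion plus Gaussian noise can reproduce the output distribution of the Bingham mechanism exactly, using one procedure for all inputs. We determine the largest Gaussian variance for which this is possible, for every concentration matrix (Theorem 2). To our knowledge, this result is new. We also compute the exact pure guarantee (Theorem 1), extend the pairwise guarantees to SO($n$) (Theorem 3), and compare Bingham and Laplace noise under Gaussian privacy (Theorem 4).

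## 2. Background

This section fixes notation and states the results from the privacy literature that we use.

### 2.1. Rotations and Their Distances

We identify the quaternions with $\mathbb R^4$ and write $p\odot q$ for the Hamilton product, $\tilde q$ for the conjugate, and $p^Tq$ for the scalar product. A *versor* is a point of $S^3$, and the versors $\pm q$ represent the same rotation. Multiplication by a versor, from either side, is an orthogonal map. A sign-symmetric distribution on $S^3$ and its image on SO(3) can be converted into each other by dropping the sign or attaching a random one, so we do not distinguish them.

Two rotations with versors $q_1,q_2$ differ by the angle $\theta=2\arccos|q_1^Tq_2|\in[0,\pi]$. In the notation of [11], the geodesic metric, the quaternion metric and the chordal metric are

$$\phi_6=\theta,\qquad \phi_2=\min\|q_1\pm q_2\|=2\sin\frac\theta4,\qquad \phi_5=2\sqrt2\sin\frac\theta2 .$$

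The uniform probability measure on $S^{n-1}$ is denoted by $\omega$. Under the Haar measure of SO(3), the rotation axis is uniform and independent of the angle, whose density is proportional to $\sin^2(\theta/2)$.

### 2.2. Random Mechanisms and Post-Processing

A mechanism $\mathcal M$ assigns a distribution $\mathcal M(x)$ to each input $x$, measurably. It is a **post-processing** of $\mathcal M'$ if there is one Markov kernel $K$ such that $\mathcal M(x)=\mathcal M'(x)K$ for all $x$. This is Blackwell's order on experiments [12]. Every attack on $\mathcal M$, for any prior and any goal, can then be run against $\mathcal M'$ with the same success.

### 2.3. Pure and Gaussian Privacy on Metric Spaces

A mechanism fulfills **pure $d$-privacy** if $\mathcal M(x)(S)\le e^{d(x,x')}\mathcal M(x')(S)$ for all inputs $x,x'$ and events $S$ [2].

Let $\Psi$ be the standard normal distribution function. We write $P\approx_\mu Q$ if

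$$P(S)\le\Psi\big(\Psi^{-1}(Q(S))+\mu\big)$$

for all events $S$, and likewise with $P$ and $Q$ exchanged. A mechanism fulfills **Gaussian $d$-privacy** if $\mathcal M(x)\approx_{d(x,x')}\mathcal M(x')$ for all inputs. This is the metric form of Gaussian differential privacy; see [13] for the analogous form of concentrated privacy. We use the following facts from Dong, Roth and Su [4].

- **(G1)** $P\approx_\mu Q$ holds if and only if one Markov kernel maps $N(0,1)$ to $P$ and $N(\mu,1)$ to $Q$. In particular, the relation survives post-processing.
- **(G2)** $N(x,\sigma^2I)\approx_\mu N(x',\sigma^2I)$ with $\mu=\|x-x'\|/\sigma$.
- **(G3)** If $P_j\approx_{\mu_j}Q_j$ for all $j$, then $\prod_jP_j\approx_\mu\prod_jQ_j$ with $\mu^2=\sum_j\mu_j^2$.
- **(G4)** If $P\approx_\mu Q$ with $\mu>0$, then $P(S)\le e^\xi Q(S)+\Psi(\mu/2-\xi/\mu)$ for all events $S$ and all $\xi\ge0$.

By (G1) and the data processing inequality, $P\approx_\mu Q$ implies

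$$\int\sqrt{dP\,dQ}\ge e^{-\mu^2/8},\qquad \chi^2(P\|Q)\le e^{\mu^2}-1,\qquad \mathrm{TV}(P,Q)\le\frac{\mu}{\sqrt{2\pi}}.\tag{1}$$

The function $t\mapsto\Psi(\Psi^{-1}(t)+\mu)$ is concave. By Jensen's inequality, $\approx_\mu$ is therefore also preserved when both sides are mixed with the same weights.

### 2.4. The Bingham and Laplace Mechanisms

For a real symmetric $n\times n$ matrix $\mathbf Z$, the Bingham distribution $\mathrm{BD}(\mathbf Z)$ has a density proportional to $e^{p^T\mathbf Zp}$ with respect to $\omega$. Adding a multiple of the identity to $\mathbf Z$ does not change it.

**Definition 1.** *Let $\mathbf Z$ be a symmetric $4\times4$ matrix with extreme eigenvalues $z_-<z_+$, and call $\Delta=z_+-z_-$ its width. The Bingham mechanism $\mathcal B_{\mathbf Z}$ maps a versor $q$ to the distribution of $q\odot p$, where $p\sim\mathrm{BD}(\mathbf Z)$.*

We have $\mathcal B_{\mathbf Z}(q)=\mathcal B_{\mathbf Z}(-q)$, so this is a mechanism on SO(3). Throughout, $e_+$ and $e_-$ are orthonormal eigenvectors for $z_+$ and $z_-$. The mechanism of [1] is the *isotropic* case $\mathcal B_\epsilon$, whose output density is proportional to $e^{\epsilon(q^Tx)^2}$ and whose width is $\epsilon$.

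The Laplace mechanism $\mathcal L_\eta$ of [1] has a Haar density proportional to $e^{-\eta\theta}$, where $\theta$ is the angle between input and output. It fulfills pure $\eta\phi_6$-privacy.

## 3. Results

### 3.1. The Exact Pure Guarantee

We begin by finding out how far the theorem of [1] can be improved within its own notion of privacy.

**Theorem 1.** *For inputs at angle $\theta$, the logarithm of the ratio of the output densities of $\mathcal B_{\mathbf Z}$ is at most $\Delta\sin(\theta/2)$. For every $\theta$, some pair of inputs attains this value. For $\mathcal B_\epsilon$, every pair does.*

**Proof of Theorem.** Fix an output $x$ and put $p=\tilde q_1\odot x$ and $p'=\tilde q_2\odot x$, so that $|p^Tp'|=\cos(\theta/2)$. The symmetric matrix $pp^T-p'p'^T$ has rank at most two, trace zero, and squared Frobenius norm $2\sin^2(\theta/2)$. It thus equals $\sin(\theta/2)(vv^T-v'v'^T)$ for some orthonormal $v,v'$. The logarithm of the density ratio is

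$$p^T\mathbf Zp-p'^T\mathbf Zp'=\sin(\theta/2)\,\big(v^T\mathbf Zv-v'^T\mathbf Zv'\big)\le\Delta\sin(\theta/2).$$

For equality, let $a=(\pi-\theta)/4$ and $b=(\pi+\theta)/4$, and take

$$p=e_+\cos a+e_-\sin a,\qquad p'=e_+\cos b+e_-\sin b.$$

These arise from $x=1$, $q_1=\tilde p$ and $q_2=\tilde p'$. The inputs are at angle $\theta$, and the left-hand side equals $\Delta(\cos^2a-\cos^2b)=\Delta\sin(\theta/2)$.

For $\mathcal B_\epsilon$, the logarithm of the ratio is $\epsilon\,x^T(q_1q_1^T-q_2q_2^T)x$. Its maximum over $x$ is $\epsilon\sin(\theta/2)$ for every pair. □

The densities are continuous, so small neighborhoods of a maximizer show that the bound cannot be lowered for events either.

The metric $\Phi$ appears in [1] in three forms: as $\phi_5$ in Section 2.2, as $\phi_2$ just before the theorem, and as $\phi_5/2$ in the proof. Theorem 1 replaces the constant $\sqrt2\epsilon$ by the optimal values $\epsilon/(2\sqrt2)$, $\epsilon$ and $\epsilon/\sqrt2$, respectively. For the geodesic metric, the optimal constant is $\epsilon/2$, compared with $\pi\epsilon/4$ in [1].

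### 3.2. The Bingham Mechanism as a Post-Processed Gaussian Mechanism

Theorem 1 shows that linear growth in the concentration is unavoidable for pure privacy. Our main result shows that it does not reflect what an attacker typically learns.

**Definition 2.** *For $\sigma>0$, the Gaussian mechanism $\mathcal G_\sigma$ maps $q\in S^{n-1}$ to $N(q,\sigma^2I_n)$. For versors, $n=4$.*

**Theorem 2.** *Let $\mathbf Z$ have width $\Delta>0$. Then $\mathcal B_{\mathbf Z}$ is a post-processing of $\mathcal G_\sigma$ if and only if*

$$\sigma^2\le\frac1{2\Delta}.$$

The idea is that both mechanisms add von Mises–Fisher noise of a random concentration, and that the concentration of the Gaussian mechanism is stochastically larger. To make this precise, let

$$c(r)=\int e^{rx_1}\,\omega(dx),$$

and let $V(v)$ be the von Mises–Fisher distribution, with density $e^{v^Tx}/c(\|v\|)$ on $S^{n-1}$. For a distribution $\alpha$ on $(0,\infty)$, let $\mathcal E_\alpha$ be the mechanism that, on input $q\in S^{n-1}$, draws $a\sim\alpha$ and $X\sim V(aq)$ and releases $(a,X)$. We write $\alpha\preceq\beta$ if $\alpha((0,r])\ge\beta((0,r])$ for all $r$. Appendices A and B prove the following for every $n\ge2$.

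- **[P1]** If $\alpha\preceq\beta$, then $\mathcal E_\alpha$ is a post-processing of $\mathcal E_\beta$.
- **[P2]** Let $\mathbf A$ be positive semidefinite with largest eigenvalue $\Delta>0$. Let $\nu$ be the distribution proportional to $c(\|g\|)\,N(0,2\mathbf A)(dg)$, and let $\alpha$ be the distribution of $\|g\|$ under $\nu$. Let $\beta$ have a density proportional to $c(r)\,r^{n-1}e^{-r^2/(4\Delta)}$. Then $\mathrm{BD}(\mathbf A)=\int V(g)\,\nu(dg)$ and $\alpha\preceq\beta$.

**Proof of Theorem.** *Sufficiency.* Adding independent Gaussian noise is a post-processing, so we may assume $\sigma^2=1/(2\Delta)$. Put $\mathbf A=\mathbf Z-z_-I$ and take $\nu,\alpha,\beta$ from [P2]. Given $Y\sim\mathcal G_\sigma(q)$, we perform three steps, none of which uses $q$.

1. Form $Y'=2\Delta Y$. Its density is proportional to $\exp\big(q^Ty-\|y\|^2/(4\Delta)\big)$. Passing to polar coordinates shows that $(\|Y'\|,\,Y'/\|Y'\|)\sim\mathcal E_\beta(q)$.
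2. Since $\alpha\preceq\beta$, use [P1] to convert this pair into $(a,X)\sim\mathcal E_\alpha(q)$.
3. With fresh randomness, draw $g$ from $\nu$ conditioned on $\|g\|=a$. Output $X\odot g/\|g\|$.

The vector $g$ has distribution $\nu$, and given $g$ we have $X\sim V(\|g\|q)$. Right multiplication by $g/\|g\|$ is orthogonal, so given $g$ the output has distribution $V(q\odot g)$. Left multiplication by $q$ is orthogonal too, so this is the distribution of $q\odot p$ with $p\sim V(g)$. Averaging over $g$ and using [P2] gives $p\sim\mathrm{BD}(\mathbf A)=\mathrm{BD}(\mathbf Z)$, as required.

*Necessity.* Suppose that $\mathcal B_{\mathbf Z}(q)=\mathcal G_\sigma(q)K$ for all versors $q$. We continue this identity to complex inputs and compare the growth of its two sides.

Let $u=e_-\odot\tilde e_+$. This versor has real part $e_-^Te_+=0$ and satisfies $u\odot e_+=e_-$. For $t\in\mathbb C$, define the vectors

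$$q(t)=1\cdot\cos t+u\sin t,\qquad v_t(x)=x\cos t-(u\odot x)\sin t$$

in $\mathbb C^4$, where $1$ is the identity quaternion. With $C$ the normalizing constant of $\mathrm{BD}(\mathbf Z)$, put

$$f_t(x)=\frac1C\,e^{v_t(x)^T\mathbf Zv_t(x)},\qquad \gamma_t(y)=\frac1{(2\pi\sigma^2)^{2}}\exp\Big(-\frac{(y-q(t))^T(y-q(t))}{2\sigma^2}\Big).$$

The transposes involve no complex conjugation. For real $t$, these are the densities of $\mathcal B_{\mathbf Z}(q(t))$ and $\mathcal G_\sigma(q(t))$. Hence, for every measurable $h:S^3\to\mathbb C$ with $|h|\le1$,

$$\int h\,f_t\,d\omega=\int (Kh)(y)\,\gamma_t(y)\,dy\qquad(t\in\mathbb R),\tag{2}$$

where $|Kh|\le1$. Both integrands are entire in $t$ and have integrable majorants when $t$ ranges over a compact set. Both sides are therefore entire, and (2) holds on all of $\mathbb C$.

Fix a real $s$, set $t=is$, and choose $h=\overline{f_{is}}/|f_{is}|$. This yields

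$$\int|f_{is}|\,d\omega\le\int|\gamma_{is}(y)|\,dy.\tag{3}$$

Let $\lambda=\sinh^2s$. The imaginary part of $q(is)$ is $u\sinh s$, so the right-hand side of (3) equals $e^{\lambda/(2\sigma^2)}$. On the left, $v_{is}(x)=x\cosh s-i(u\odot x)\sinh s$ gives

$$\operatorname{Re}\big(v_{is}^T\mathbf Zv_{is}\big)=x^T\mathbf Zx+\lambda D(x),\qquad D(x)=x^T\mathbf Zx-(u\odot x)^T\mathbf Z(u\odot x).$$

Thus (3) states that

$$\int e^{\lambda D}f_0\,d\omega\le e^{\lambda/(2\sigma^2)}\qquad\text{for all }\lambda\ge0.$$

The function $D$ is continuous and $f_0$ is positive. Taking logarithms, dividing by $\lambda$ and letting $\lambda\to\infty$ gives $\max D\le1/(2\sigma^2)$. Since $D(e_+)=\Delta$, the claim follows. □

The kernel is needed only for the analysis. In practice, one keeps sampling from the Bingham distribution as in [1].

**Corollary 1.** *The mechanism $\mathcal B_{\mathbf Z}$ fulfills Gaussian $\sqrt{2\Delta}\,\phi_2$-privacy. That is, inputs at angle $\theta$ are protected with parameter*

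$$\mu=\sqrt{8\Delta}\,\sin\frac\theta4\le\sqrt{\Delta/2}\;\theta .$$

*For $\mathcal B_\epsilon$ and every fixed $\theta\in(0,\pi]$, the smallest valid parameter is $(1-o(1))\sqrt{8\epsilon}\sin(\theta/4)$ as $\epsilon\to\infty$.*

**Proof of Corollary.** Choose the signs so that $\|q_1-q_2\|=\phi_2$. The guarantee then follows from Theorem 2, (G1) and (G2).

For sharpness, the first integral in (1) equals

$$\frac{\int\exp\big(\tfrac\epsilon2\,x^T(q_1q_1^T+q_2q_2^T)x\big)\,d\omega}{\int\exp(\epsilon x_1^2)\,d\omega}.$$

The largest eigenvalue of $\frac12(q_1q_1^T+q_2q_2^T)$ is $\cos^2(\theta/4)$, so the numerator is at most $e^{\epsilon\cos^2(\theta/4)}$. The denominator is $e^{\epsilon-o(\epsilon)}$. By (1), every valid parameter satisfies $\mu^2/8\ge\epsilon\sin^2(\theta/4)-o(\epsilon)$. □

At the noise scale $\theta=r/\sqrt\epsilon$, the exact pure loss diverges like $r\sqrt\epsilon/2$, whereas $\mu\le r/\sqrt2$ for every $\epsilon$. For example, take $\epsilon=200$ and $\theta=10^\circ$. The proof in [1] bounds the loss by $34.9$, and the exact pure loss is $17.4$. Corollary 1 gives $\mu<1.75$, which by (G4) implies $(9,10^{-5})$-indistinguishability.

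The threshold of Theorem 2 also holds for axial data in any dimension.

**Corollary 2.** *Let $n\ge2$ and $\epsilon>0$, and let $\mathcal W_\epsilon$ map $q\in S^{n-1}$ to $\mathrm{BD}(\epsilon qq^T)$. Then $\mathcal W_\epsilon$ is a post-processing of $\mathcal G_\sigma$ if and only if $\sigma^2\le1/(2\epsilon)$.*

**Proof of Corollary.** Apply [P2] to $\mathbf A=\epsilon qq^T$. The distribution $\alpha$ does not depend on $q$, and $\nu$ is the distribution of $\pm aq$ with $a\sim\alpha$ and a fair sign. For sufficiency, we keep Steps 1 and 2 and output $\pm X$ with a fair sign.

For necessity, use $q(t)=(\cos t,\sin t,0,\dots,0)$ and $f_t(x)\propto e^{\epsilon(q(t)^Tx)^2}$. The same argument applies with $D(x)=\epsilon(x_1^2-x_2^2)$, whose maximum is $\epsilon$. □

### 3.3. Rotations in Higher Dimensions

Quaternions are not available for general SO($n$), but the Bingham mechanism has a natural counterpart there.

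**Definition 3.** *Let $n\ge2$ and $\mathbf F\in\mathbb R^{n\times n}$. The matrix Fisher mechanism maps $R\in\mathrm{SO}(n)$ to the distribution of $RX$, where $X$ has a Haar density proportional to $e^{\operatorname{tr}(\mathbf F^TX)}$.*

On SO(3), the trace of a rotation by $\theta$ is $4\cos^2(\theta/2)-1$. The choice $\mathbf F=\kappa I$ therefore gives $\mathcal B_{4\kappa}$.

**Theorem 3.** *Let $s_1\ge s_2$ be the two largest singular values of $\mathbf F$. Let $\theta_1,\dots,\theta_m\in[0,\pi]$, with $m=\lfloor n/2\rfloor$, be the rotation angles of $R_1^TR_2$. The output distributions $P,Q$ of the matrix Fisher mechanism at $R_1,R_2$ satisfy*

$$\log\frac{dP}{dQ}\le2(s_1+s_2)\sum_j\sin\frac{\theta_j}2,\qquad P\approx_\mu Q\ \text{ with }\ \mu^2=16(s_1+s_2)\sum_j\sin^2\frac{\theta_j}4 .$$

*For $\mathbf F=\kappa I$ with $\kappa>0$, the first bound is attained for every pair of inputs. The second is then asymptotically sharp as $\kappa\to\infty$, for fixed $n$ and fixed $R_1\ne R_2$.*

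**Proof of Theorem.** Let $T(\psi)$ be block diagonal with plane rotations by $\psi_1,\dots,\psi_m$, followed by an entry $1$ if $n$ is odd. After multiplying by $R_1^T$ and changing the orthonormal basis, $P$ and $Q$ are the distributions of $X$ and $T(\theta)X$. The singular values of $\mathbf F$ are unchanged.

Let $e^{k}$ be the density of $X$. For fixed $Y\in\mathrm{SO}(n)$,

$$k(T(\psi)Y)=k_0(Y)+\sum_j\rho_j(Y)\cos\big(\psi_j-\zeta_j(Y)\big).\tag{4}$$

Here, $\rho_j\ge0$ is the maximum of $\operatorname{tr}(OB_j)$ over $O\in\mathrm{SO}(2)$, where $B_j$ is the $j$th diagonal $2\times2$ block of $Y\mathbf F^T$. This maximum is at most the sum of the singular values of $B_j$. Passing to a submatrix does not increase singular values, so $\rho_j\le s_1+s_2$.

The logarithm of the density ratio at $Y$ is $k(Y)-k(T(-\theta)Y)$. By (4), it is at most $\sum_j2\rho_j\sin(\theta_j/2)$, which proves the first bound. For $\mathbf F=\kappa I$, equality holds at $Y=T(\psi)$ with $\psi_j=(\theta_j-\pi)/2$.

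For the second bound, we first consider the circle. Doubling the angle maps $\mathcal W_{2\rho}$ on $S^1$, centered at the angle $\zeta/2$, to the distribution with density proportional to $e^{\rho\cos(\psi-\zeta)}$. The points of $S^1$ at angles $\zeta/2$ and $(\zeta+\theta_j)/2$ have Euclidean distance $2\sin(\theta_j/4)$. By Corollary 2, this distribution and its shift by $\theta_j$ are related with parameter $4\sqrt\rho\sin(\theta_j/4)$. For $\rho=0$, this is trivial.

Now let $(Y,\psi)$ have the joint density $e^{k(T(\psi)Y)}$ with respect to the Haar measure and the uniform measure on the $m$-torus. By invariance of the Haar measure,

$$T(\psi)Y\sim P,\qquad T(\psi+\theta)Y\sim Q.$$

Given $Y$, Equation (4) shows that the $\psi_j$ are independent and have distributions of the form just considered. By (G3), the conditional distributions of $\psi$ and $\psi+\theta$ are related by $\approx_\mu$. Post-processing and mixing over $Y$ give $P\approx_\mu Q$.

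Finally, let $\mathbf F=\kappa I$. The singular values of $(I+T(\theta))/2$ are $\cos(\theta_j/2)$, each twice, together with $1$ if $n$ is odd. Their sum is $n-4\sum_j\sin^2(\theta_j/4)$. Since the normalizing constant is $e^{\kappa n-o(\kappa)}$, we obtain

$$\int\sqrt{dP\,dQ}\le\exp\Big(-4\kappa\sum_j\sin^2\frac{\theta_j}4+o(\kappa)\Big).$$

By (1), every valid parameter satisfies $\mu^2\ge32\kappa\sum_j\sin^2(\theta_j/4)-o(\kappa)$, which matches the bound. □

### 3.4. Comparing the Mechanisms

We return to SO(3) and compare mechanisms at the same Gaussian guarantee. For a mechanism with outputs in SO(3), define

$$L=\mathbb E\big[\tfrac12\phi_5^2\big]=\mathbb E\big[2(1-\cos\theta)\big],$$

where $\theta$ is the angle between a Haar-distributed input and its output. A lower bound on $L$ is also a lower bound on the expected error at the worst input. For $\mathcal B_\epsilon$ and $\mathcal L_\eta$, the expected error is the same at every input.

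**Theorem 4.** *Let $\mu>0$, and consider the mechanisms from SO(3) to SO(3) that fulfill Gaussian $\mu\phi_6$-privacy.*

*(a) Every such mechanism has $L\ge3/(\mu^2+2)$.*

*(b) The Bingham mechanism with $\epsilon=2\mu^2$ is one of them, and it has $L=(3+o(1))/\mu^2$ as $\mu\to\infty$.*

*(c) Every Laplace mechanism among them has $L\ge(3\pi/2-o(1))/\mu^2$ as $\mu\to\infty$.*

**Proof of Theorem.** Let $\Omega_1,\Omega_2,\Omega_3$ be the matrices of the cross products with the coordinate vectors. Then $\sum_i\Omega_i^T\Omega_i=2I$. By Rodrigues' formula, a rotation $E$ with angle $\theta$ and unit axis $w$ satisfies

$$\operatorname{tr}E=1+2\cos\theta,\qquad\operatorname{tr}(\Omega_i^TE)=2w_i\sin\theta.\tag{5}$$

(a) We use the argument of Chapman and Robbins [14]. Let $R$ be Haar distributed, and let $\mathbb P_t$ be the distribution of $(R,Y)$ when $Y\sim\mathcal M(Re^{t\Omega_i})$. Put $H=\mathbb E_0[R^TY]$, so that $\operatorname{tr}H=3-L$. Invariance of the Haar measure gives $\mathbb E_t[R^TY]=e^{t\Omega_i}H$.

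By (1), $\chi^2(\mathbb P_t\|\mathbb P_0)\le e^{\mu^2t^2}-1$. Applying the Cauchy–Schwarz inequality to the statistic $\operatorname{tr}(\Omega_i^TR^TY)$ yields

$$\Big(\operatorname{tr}\big(\Omega_i^T(e^{t\Omega_i}-I)H\big)\Big)^2\le\big(e^{\mu^2t^2}-1\big)\cdot4\,\mathbb E_0[w_i^2\sin^2\theta].$$

Divide by $t^2$, let $t\to0$, and sum over $i$. Using $\sin^2\theta\le2(1-\cos\theta)$, we find

$$4(3-L)^2=\Big(\sum_i\operatorname{tr}(\Omega_i^T\Omega_iH)\Big)^2\le3\sum_i\big(\operatorname{tr}(\Omega_i^T\Omega_iH)\big)^2\le12\mu^2L .$$

Since $(3-L)^2\ge9-6L$, the claim follows.

(b) Corollary 1 gives the privacy guarantee. The error angle has a density proportional to $e^{-\mu^2(1-\cos\theta)}\sin^2(\theta/2)$. Substitute $\theta=r/\mu$. Since $1-\cos\theta\ge2\theta^2/\pi^2$ on $[0,\pi]$, dominated convergence gives

$$\mu^2L\to\frac{\int_0^\infty r^4e^{-r^2/2}\,dr}{\int_0^\infty r^2e^{-r^2/2}\,dr}=3 .$$

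(c) For $0<\theta<\pi$, differentiating the trace in (5) shows that the angle of $e^{-t\Omega_3}E$ has derivative $-w_3$ at $t=0$. The Laplace density is Lipschitz, and under it $w_3$ is uniform on $[-1,1]$. By dominated convergence,

$$\lim_{t\downarrow0}\frac1t\,\mathrm{TV}\big(\mathcal L_\eta(I),\mathcal L_\eta(e^{t\Omega_3})\big)=\frac\eta2\,\mathbb E|w_3|=\frac\eta4 .$$

The last inequality in (1) therefore forces $\eta^2\le8\mu^2/\pi$.

The error $L$ is nonincreasing in $\eta$, because its derivative is $-\operatorname{Cov}(\theta,\,2-2\cos\theta)\le0$. Substituting $\theta=r/\eta$ as in (b) gives

$$\eta^2L\to\frac{\int_0^\infty r^4e^{-r}\,dr}{\int_0^\infty r^2e^{-r}\,dr}=12\qquad(\eta\to\infty).$$

Evaluating at the largest possible value $\eta^2=8\mu^2/\pi$ proves the claim. □

## 4. Discussion

The width $\Delta$ of the concentration matrix governs the privacy of the Bingham mechanism on SO(3) in two exact senses. The worst-case loss at angle $\theta$ is $\Delta\sin(\theta/2)$, and the mechanism can be simulated from Gaussian noise precisely up to the variance $1/(2\Delta)$. Because one kernel serves all inputs, every limit on reconstruction or inference for that Gaussian mechanism applies to Bingham noise as well. For independent releases, such as several joints of a skeleton, the Gaussian parameters add in squares by (G3).

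Which mechanism is preferable depends on the notion of privacy. Under pure $\eta\phi_6$-privacy, Theorem 1 allows $\epsilon=2\eta$. For large $\eta$, the Bingham error is then about $3/\eta$, while the Laplace error is about $12/\eta^2$. This supports the recommendation of [1]. Under Gaussian privacy and for small noise, the order is reversed: Bingham noise is optimal to first order, and Laplace noise loses a factor of at least $\pi/2$.

Two questions remain open. Although the threshold in Theorem 2 is exact for every $\mathbf Z$, the pairwise parameter in Corollary 1 is shown to be sharp only for isotropic noise of large concentration, and smaller values may hold otherwise. Also, Theorem 3 treats each pair of inputs separately. We do not know the analogue of Theorem 2 for matrix Fisher noise on SO($n$) with $n\ge4$.

## Appendix A. P1: Lowering a Random Concentration

We use the classical observation, due to Reuter, that Brownian motion with drift leaves a ball with a von Mises–Fisher distribution; see [15,16]. The proof below includes what we need of it.

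**Proof of P1.** Since $\alpha\preceq\beta$, the quantile coupling provides $a\sim\alpha$ and $b\sim\beta$ with $a\le b$. On the same probability space, with measure $\mathbb P$, let $W$ be an independent standard Brownian motion in $\mathbb R^n$ started at $0$. Let $\tau_r$ be the first time at which $\|W\|=r$, and put $X_r=W_{\tau_r}/r$.

For $q\in S^{n-1}$, the process $\Lambda^q_t=\exp(q^TW_t-t/2)$ is a martingale. It is bounded by $e^r$ up to the almost surely finite time $\tau_r$, so $\mathbb E\Lambda^q_{\tau_r}=1$.

For fixed $r$, rotation invariance shows that $X_r$ is uniform and independent of $\tau_r$. For bounded measurable $h$, it follows that

$$\mathbb E\big[\Lambda^q_{\tau_r}h(X_r)\big]=\mathbb E\big[e^{-\tau_r/2}\big]\int h(x)e^{rq^Tx}\,\omega(dx)=\int h\,dV(rq).\tag{A1}$$

The last step uses $\mathbb Ee^{-\tau_r/2}=1/c(r)$, which is obtained by taking $h=1$ in the first.

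Define $d\mathbb Q_q=\Lambda^q_{\tau_b}\,d\mathbb P$. Since $\mathbb E[\Lambda^q_{\tau_b}\mid a,b]=1$, this is a probability measure under which $(a,b)$ keeps its distribution. By (A1), $(b,X_b)\sim\mathcal E_\beta(q)$ under $\mathbb Q_q$.

We have $\tau_a\le\tau_b$. Conditionally on $(a,b)$, optional stopping gives

$$\mathbb E\big[\Lambda^q_{\tau_b}h(X_a)\mid a,b\big]=\mathbb E\big[\Lambda^q_{\tau_a}h(X_a)\mid a,b\big].$$

By (A1) again, $(a,X_a)\sim\mathcal E_\alpha(q)$ under $\mathbb Q_q$.

Fix $q_0\in S^{n-1}$, and let $K$ be a regular conditional distribution of $(a,X_a)$ given $(b,X_b)$ under $\mathbb Q_{q_0}$. The density

$$\frac{d\mathbb Q_q}{d\mathbb Q_{q_0}}=\exp\big(b\,(q-q_0)^TX_b\big)$$

depends only on $(b,X_b)$. Hence $K$ is also the conditional distribution under every $\mathbb Q_q$, and $\mathcal E_\beta(q)K=\mathcal E_\alpha(q)$ for all $q$. □

## Appendix B. P2: The Bingham Distribution as a Mixture

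The first part is the Gaussian linearization of a quadratic exponent, known as the Hubbard–Stratonovich transformation [17].

**Proof of P2.** Since $c(r)\le e^r$, the measures $\nu$ and $\beta$ can be normalized. Since $\mathbf A\ne0$, we have $g\ne0$ almost surely. The density of $\int V(g)\,\nu(dg)$ at $x$ is proportional to

$$\int e^{g^Tx}\,N(0,2\mathbf A)(dg)=e^{x^T\mathbf Ax},$$

which proves the first claim.

For the second, write a sample from $N(0,2\mathbf A)$ as $\rho\sqrt2\,\mathbf A^{1/2}w$. Here, $w$ is uniform on $S^{n-1}$, and $\rho$ is independent of $w$ with a density proportional to $\rho^{n-1}e^{-\rho^2/2}$. Put $\ell=\|\sqrt2\,\mathbf A^{1/2}w\|$, so that $0<\ell^2\le2\Delta$ almost surely. The length $\rho\ell$ of the sample has a density proportional to

$$r^{n-1}\,\mathbb E\big[\ell^{-n}e^{-r^2/(2\ell^2)}\big],$$

which is finite for $r>0$. Multiplying by $c(r)$ and normalizing gives the density of $\alpha$. Thus

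$$\frac{d\alpha}{d\beta}(r)\propto\mathbb E\Big[\ell^{-n}\exp\Big(-\frac{r^2}2\Big(\frac1{\ell^2}-\frac1{2\Delta}\Big)\Big)\Big],$$

and this is nonincreasing in $r$. Consequently, $\alpha((0,r])-\beta((0,r])$ is first nondecreasing and then nonincreasing. It vanishes at $0$ and at $\infty$, so it is nonnegative. □
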